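# The Horizon Cannot Be Factored Out of Monotone Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed policy, the source map (or successor representation) turns any reward into its value function in one step, however long the horizon $H$. This paper asks whether control admits a similar shortcut. It studies *monotone planners*, which may precompute anything from the dynamics and then compute the optimal value from the reward by order-preserving operations. Value iteration, generalized policy improvement and planning with options are monotone. Policy iteration and momentum methods are not.

For every $H\ge2$ and $\epsilon\le1/10$, we construct an MDP with $n=\mathrm{poly}(H\log(1/\epsilon))$ state-action pairs that has the following property. Any planner built from nonnegative weighted sums, maxima and minima of polynomially many terms needs depth $\Omega(H\log(1/\epsilon))$ to be $\epsilon$-accurate for all rewards in $[0,1]$. For $\epsilon\le1/H$, value iteration matches this up to a constant factor. Allowing maxima over a library of $2^{n^{1/126}}$ source maps or options lowers the bound by only a factor $O(\log n)$. No complexity assumption is used.

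## 1 Introduction

Someone who knows a city well can replan quickly. Suppose a market opens across the river. If she keeps her habits, she can tell at once what the market is worth to her, because she knows how often those habits take her there. If she is willing to change her habits and travels on foot, she can find the best route by joining a few long, familiar stretches. If she is willing to change her habits and depends on unreliable buses, she needs a plan with a branch for every connection she might miss. It is tempting to think that enough knowledge of the city would make this third case quick too.

Reinforcement learning has exact counterparts of the first two cases. The successor representation (Dayan 1993), whose columns are the source traces of Pitis (2018), evaluates a fixed policy by one matrix product. In a deterministic MDP, repeatedly doubling the length of a plan finds the optimal value in logarithmically many stages (Papadimitriou and Tsitsiklis 1987).

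Several families of methods pursue the third case. Generalized policy improvement maximizes over the successor representations of stored policies (Barreto et al. 2017). Options and their compositions let one backup span many steps (Sutton, Precup, and Singh 1999; Silver and Ciosek 2012; Thakoor et al. 2022). Pitis (2018) closes by suggesting that control might be handled by a set of source maps, or by a higher order source function. These proposals share the hope that work done once on the dynamics can remove the horizon from the work needed for each new reward.

This paper shows that the hope fails, in the worst case, for monotone planners (Section 2). On a suitable MDP, such a planner needs as many sequential stages as value iteration, up to a constant factor when its operations have polynomially many inputs (Section 3). The proof combines a labeling problem that resists parallel queries (Section 4) with an argument that turns a planner into such queries (Section 5). The result extends to exponentially large libraries, to tasks with obstacles, to two actions and to randomized planners (Section 6).

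The bound concerns depth, not total work, and it concerns planners that are accurate for every reward. Planners that are not monotone are discussed in the conclusion (Section 7).

## 2 Monotone Planners

We consider a finite MDP with $n$ state-action pairs, known dynamics, discount $\gamma$ and horizon $H=1/(1-\gamma)$. The reward $\mathbf r\in[0,1]^n$ varies from task to task. We seek the optimal value $v^*_{\mathbf r}(s_0)$ of a given state $s_0$.

A *planner* is an acyclic circuit with one output, whose inputs are the coordinates of $\mathbf r$ and constants. It has two kinds of gates:

- A *general gate* computes any real function that is nondecreasing in each input.
- A *selection gate* computes the maximum or the minimum of its inputs.

The *depth* is the largest number of gates on a path. The number of gates is unrestricted, and the circuit may depend on the dynamics in any way. We restrict only the number of inputs per gate. Some such restriction is necessary, since $v^*_{\mathbf r}(s_0)$ is itself a nondecreasing function of $\mathbf r$.

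For a policy $\pi$, let $\mathbf S^\pi=(\mathbf I-\gamma\mathbf P^\pi)^{-1}$ be its source map. Its entries are nonnegative, so the value $\mathbf S^\pi\mathbf r^\pi$ takes one layer of weighted sums. The synchronous backup with the partial source map $\mathbf S^{\lambda}=(\mathbf I-\gamma\lambda\mathbf P^\pi)^{-1}$ appears to use subtraction, but it is also monotone:

$$
\mathbf v+\mathbf S^{\lambda}(\mathbf r^\pi+\gamma\mathbf P^\pi\mathbf v-\mathbf v)
=\mathbf S^{\lambda}\big(\mathbf r^\pi+\gamma(1-\lambda)\mathbf P^\pi\mathbf v\big).
$$

More generally, let $\mathcal O$ be a library of options chosen before the reward is known. Option $o$ has a discounted occupancy matrix $\mathbf S^o$ and a discounted termination matrix $\mathbf P^o$. One planning iteration is

$$
v(s)\leftarrow\max_{o\in\mathcal O}\big[\mathbf S^o\mathbf r+\mathbf P^o\mathbf v\big]_s,\tag{1}
$$

which takes two layers. Primitive actions give value iteration, and options that never terminate give a maximum over stored source maps. Planners may also use soft maxima, state abstraction with nonnegative interpolation, and networks with nonnegative weights and nondecreasing activations.

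The basic upper bounds are as follows. All use sums and maxima of at most $2n$ terms. Let $T=\lceil H\ln(H/\epsilon)\rceil$.

| MDP | Method | Depth for error $\epsilon$ |
|---|---|---|
| One action per state | Source map | $1$ |
| Deterministic | Doubling | $O(\log T)$ |
| General | Value iteration | $2T$ |

For the second row, let $U_j(s,s')$ be the best discounted reward of a path of $2^j$ steps from $s$ to $s'$, when one exists. Then $U_{j+1}(s,s'')=\max_{s'}[U_j(s,s')+\gamma^{2^j}U_j(s',s'')]$. Any MDP also has a planner of depth two if one gate may maximize over all of its at most $2^n$ deterministic policies.

### Related Work—Planning Complexity and Lifting

Goyal and Grand-Clément (2023) and Lee and Ryu (2023) prove lower bounds of order $H$ for methods whose iterates obey a span condition. A source map violates that condition and solves their single-action instances in one step. Jinnai et al. (2019) show that choosing options to minimize planning time is computationally hard. Our question is whether a good choice exists at all.

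Papadimitriou and Tsitsiklis (1987) show that exact planning is P-complete. Conditional evidence that approximate planning is sequential comes from public-coin verifiers with small memory, which can be read as MDPs (Fortnow and Lund 1993). Related conditional results concern linear programming with preprocessing (Kalai, Raz, and Rothblum 2016) and sequential decision problems (Liu et al. 2025). To our knowledge, no earlier work gives an unconditional depth bound, polynomial in the horizon, for general monotone planners.

Our tools come from circuit complexity, where monotone circuits are a standard model of dynamic programming (Jukna 2015). Walking down a circuit while separating two sets of inputs is due to Karchmer and Wigderson (1990). Turning that walk into queries is the lifting method of Raz and McKenzie (1999). It was extended to real gates by Bonet et al. (2000), and to rounds by de Rezende, Nordström, and Vinyals (2016).

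Section 5 adapts this method, using density restoration as in Göös, Pitassi, and Watson (2017) and a version of the full range lemma of Lovett et al. (2022). The closure in Section 4 is a familiar device from proof complexity (Alekhnovich and Razborov 2001). The idea of a false claim that survives almost every random challenge comes from sum-check protocols (Lund et al. 1992).

The new ingredient is a labeling problem that resists parallel queries and also embeds in an MDP without shrinking the gap in value at each step. All the lemmas are proved below.

## 3 The Depth of Control

Why not start from a hard Boolean circuit? One can read each OR gate as a decision and each AND gate as a coin flip, as in the P-completeness proof. But an AND gate with one false input then has value $1/2$. After $D$ such gates, a false output can have value $1-2^{-D}$. A planner with tolerance $\epsilon$ need not distinguish this from $1$ once $D$ exceeds about $\log(1/\epsilon)$. To obtain a bound that grows with the horizon, we need an MDP in which failure persists.

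**Theorem.** Let $\gamma\in[1/2,1)$ and $\epsilon\in(0,1/10]$, and put

$$
L=\left\lfloor\frac{\ln(1/(3\epsilon))}{\ln(1/\gamma)}\right\rfloor=\Theta\big(H\log(1/\epsilon)\big).
$$

For every integer $B\ge\max(L,10^8)$, there is an MDP with $B\le n\le B^{126}$ state-action pairs and a state $s_0$ such that, for every $K\in[B,2^B]$, a planner has depth at least

$$
\frac{L}{4\log_2(1+\log_BK)}\tag{2}
$$

if:

(a) its general gates have at most $B$ inputs,

(b) its selection gates have at most $K$ inputs, and

(c) its output is within $\epsilon$ of $v^*_{\mathbf r}(s_0)$ for every $\mathbf r\in[0,1]^n$.

For $K=B$, the bound is $L/4$. The size of the library enters only through a double logarithm.

### The Hard MDP

The construction works for any integers $1\le L\le B$ with $B\ge10^8$. Set

$$
q=B^2,\qquad w=B^3,\qquad W=B^{18},\qquad \kappa=B^{26},\qquad M=\kappa^2.
$$

We have not optimized these exponents.

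Take layers $V_0,\dots,V_L$ of $W$ *sites* each. Their union $V$ has size $N\le2B^{19}$. Each site $i\notin V_L$ has $q$ numbered edges to the next layer, and edge $k$ ends at the site $c_k(i)$. Parallel edges are allowed. For $A\subseteq V$, let $e(A)$ count the edges with both ends in $A$.

**Lemma 1.** The edges can be chosen so that $e(A)\le\frac54|A|$ whenever $|A|\le w$.

**Proof.** Choose every $c_k(i)$ independently and uniformly. A set of $m\le w$ sites has at most $qm$ outgoing edges, and each lands in the set with probability at most $m/W$. With $h=\lceil5m/4\rceil$, the probability that some such set violates the bound is at most

$$
\binom Nm\binom{qm}{h}\Big(\frac mW\Big)^h
\le\Big(\frac{eN}{m}\Big)^m\Big(\frac{eqm}{W}\Big)^{5m/4}
=\Big[e(L+1)(eq)^{5/4}\Big(\frac mW\Big)^{1/4}\Big]^m.
$$

The bracket is at most $2e^{9/4}B^{-1/4}\le1/3$. Summing over $m\ge1$ gives at most $1/2$. ∎

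Fix such a graph and a site $i_0\in V_0$. At each site the agent occupies one of $M$ *lanes*. Chance selects the edge to follow, and the agent selects its next lane.

Formally, the states are $s_0$, an absorbing sink, and the triples $(i,a,k)$ with $i\notin V_L$, $a\in[M]$ and $k\in[q]$.

- In $s_0$, the agent chooses a lane $a$ and goes to $(i_0,a,k)$, with $k$ uniform.
- In $(i,a,k)$, it chooses a lane $a'$ and goes to $(c_k(i),a',k')$, with $k'$ uniform. If $c_k(i)\in V_L$, it goes to the sink instead.

We call the state-action pair $(i,a,k,a')$ a *move*. Every trajectory makes exactly $L$ moves, and $n=LWqM^2+M+1\le B^{126}$.

### Routes and Traps

A binary vector $\mathbf b$, indexed by the moves, declares each move *open* (1) or *blocked* (0). We use two families of such vectors.

A *route* $x\in[M]^V$ names one lane at each site. In $\mathbf b^x$, the move $(i,a,k,a')$ is open exactly when $a=x_i$ and $a'=x_{c_k(i)}$.

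The second family uses labels. Label $0$ means "safe", and label $k\in[q]$ means "trapped, with exit $k$". The labels allowed at site $i$ are

$$
\Sigma_i=
\begin{cases}
\{1,\dots,q\}, & i\in V_0,\\
\{0\}, & i\in V_L,\\
\{0,1,\dots,q\}, & \text{otherwise}.
\end{cases}
$$

Labels $z$ at $i$ and $z'$ at $c_k(i)$ *conflict* on edge $k$ if $z\notin\{0,k\}$ and $z'=0$. In words, a conflict is a step from a trap to safety that does not use the exit.

A *trap map* $y$ assigns a label $y_i(a)\in\Sigma_i$ to every lane $a$ of every site $i$. In $\mathbf b^y$, the move $(i,a,k,a')$ is blocked exactly when $y_i(a)$ and $y_{c_k(i)}(a')$ conflict on edge $k$.

**Lemma 2.** Under any $\mathbf b^x$, some policy makes only open moves. Under any $\mathbf b^y$, every policy makes a blocked move with probability at least $1-1/B$.

**Proof.** For the first claim, follow the route.

For the second, every trajectory starts in a trapped lane and ends in a safe one. It therefore makes a move $(i,a,k,a')$ from a trapped lane to a safe lane, and this move is blocked unless $k=y_i(a)$. At each site, $k$ is drawn after $a$ has been chosen. The probability that $k=y_i(a)$ at any of the $L$ sites is thus at most $L/q\le1/B$. ∎

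The next proposition is the core of the paper. It is proved in Sections 4 and 5.

**Proposition.** Suppose a planner satisfies (a) and (b), and its inputs are constants and fixed positive multiples of the coordinates of $\mathbf b$. If its output on every $\mathbf b^x$ exceeds its output on every $\mathbf b^y$, then its depth is at least (2).

**Proof of the Theorem.** Given $\mathbf b$, assign reward $\gamma^{L-1-t}$ to each open move out of layer $V_t$, and reward zero to all other state-action pairs. A move out of $V_t$ is made at time $t+1$. The discounted return is therefore $\gamma^L$ times the number of open moves made.

By Lemma 2, the optimal value is $L\gamma^L$ for every $\mathbf b^x$, and at most $(L-1+1/B)\gamma^L$ for every $\mathbf b^y$. Since $\gamma^L\ge3\epsilon$, the gap exceeds $2\epsilon$. A planner satisfying (c) separates the two families, and the Proposition applies. ∎

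## 4 Postponing a Conflict

Every labeling of all the sites contains a conflict. This section shows that a conflict is nevertheless hard to find by asking for labels in batches.

The natural way to answer is to keep a frontier, call the sites before it trapped, and call the requested sites beyond it safe. The difficulty is that a site with two edges to safe sites must itself be safe. Safety can therefore spread backward, helped by answers given in earlier batches. We prevent long chains of this kind by declaring some additional sites safe in advance.

**Lemma 3.** Let $d\ge1$ and $F\ge0$ satisfy

$$
F\le w/12,\qquad 4d\log_2(1+6F/d)<L.
$$

Suppose at most $d$ disjoint sets $I_1,I_2,\dots\subseteq V$, of total size at most $F$, are presented adaptively. Each must be labeled before the next is seen. Then labels $z_i\in\Sigma_i$ can be chosen so that no edge between labeled sites has a conflict.

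**Proof.** Call a set $C$ *closed* if

$$
e(C\cup A)-e(C)<\tfrac32|A|\tag{3}
$$

for every nonempty $A$ disjoint from $C$ with $|A|\le w/2$. The empty set is closed by Lemma 1. Taking $A$ to be a single site shows that a site outside a closed set has at most one edge into it.

*The closure.* Let $C_0=\emptyset$. To obtain $C_m$, add $I_m$ to $C_{m-1}$, and then add sets $A$ that violate (3), one at a time, until none remains.

Let $J$ be the set of sites presented so far. Both kinds of addition preserve the inequality $e(C)\ge\frac32(|C|-|J|)$. We claim that they also preserve $|C|\le6|J|$. This is clear when $I_m$ is added. After a violating set is added, we have $|C|\le6F+w/2\le w$. Lemma 1 then gives $\frac32(|C|-|J|)\le\frac54|C|$, which is the claim.

Thus each $C_m$ is closed, and the increments $\Delta_m=|C_m\setminus C_{m-1}|$ sum to at most $6F$.

*The frontier.* Set $f_0=0$ and

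$$
f_m=f_{m-1}+\big\lceil\log_{4/3}(1+\Delta_m)\big\rceil.
$$

Each increase is at most $4\log_2(1+\Delta_m)$. By concavity, $f_m\le4d\log_2(1+6F/d)<L$ throughout.

*The safe set.* Starting from $T_0=\emptyset$, we construct increasing sets $T_m$ with three properties:

1. $T_m$ agrees with $C_m$ on layers after $f_m$.
2. Every site outside $T_m$ in a layer $t\le f_m$ has at most one edge into $T_m$.
3. $T_m$ agrees with $T_{m-1}$ on layers $t\le f_{m-1}+1$.

If $\Delta_m=0$, take $T_m=T_{m-1}$. Otherwise write $f=f_{m-1}$ and $f'=f_m$. Let $T_m$ agree with $T_{m-1}$ on layers up to $f$, and with $C_m$ on layers after $f'$. For $t=f',f'-1,\dots,f+1$ in turn, let $T_m\cap V_t$ consist of $C_{m-1}\cap V_t$ and all sites of $V_t$ with at least two edges into $T_m\cap V_{t+1}$.

Because $C_m$ is closed, backward induction shows that all these sites belong to $C_m$. For $f<t\le f'+1$, put

$$
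A_t=(T_m\setminus C_{m-1})\cap(V_{f+1}\cup\dots\cup V_t).
$$

These sets increase with $t$, and each has size at most $\Delta_m\le w/2$.

For $t\le f'$, every site of $A_t$ has at least two outgoing edges into $C_{m-1}\cup A_{t+1}$. None of these edges lies within $C_{m-1}$. Applying (3) to $C_{m-1}$ and $A_{t+1}$ gives

$$
2|A_t|\le\tfrac32|A_{t+1}|,
$$

which also holds trivially if $A_{t+1}$ is empty. It follows that

$$
|A_{f+1}|\le(3/4)^{f'-f}\Delta_m<1.
$$

Layer $f+1$ is therefore unchanged, which proves property 3. Property 2 holds on layers $f+1,\dots,f'$ by construction, and on earlier layers by property 3. Property 1 and the inclusion $T_{m-1}\subseteq T_m$ hold by construction.

*The labels.* Give $i\in I_m$ label $0$ if $i\in T_m$. Otherwise, since $I_m\subseteq C_m$, property 1 places $i$ in a layer $t\le f_m$. Give it the number of its unique edge into $T_m$, or label $1$ if it has no such edge.

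These labels are allowed, because $T_m$ never meets $V_0$ and $f_m<L$. By property 3, the edges from a trapped site into the safe set never change after the site is labeled. Every site labeled $0$ remains in the safe set. Hence any edge from a trapped site to a site labeled $0$ is its exit, and there is no conflict. ∎

## 5 From Planners to Labelings

We now walk from the output of a planner toward an input. Along the way we keep a set $X$ of routes and a set $Y$ of trap maps that the current gate separates. When $X$ says too much about the lanes at some sites, we fix those lanes and use Lemma 3 to label them.

Let $J\subseteq V$ be the set of *fixed* sites, and call the others *free*. A nonempty set $X$ of routes is *$\rho$-spread* if, for every nonempty set $I$ of free sites, at most a fraction $\rho^{-|I|}$ of $X$ shares any one value of $x_I$. A subset containing at least a fraction $1/h$ of a $\rho$-spread set is $(\rho/h)$-spread.

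Let $\mu$ be the uniform distribution on trap maps, and put $\sigma=q+1$.

### Realizing Prescribed Labels

**Lemma 4.** Let $X$ be $\rho$-spread, with $\rho=B^{25}/2$. For each $x\in X$, prescribe labels $z_i^x\in\Sigma_i$ at the free sites. With probability at least $1-2^{-B^3}$ over $y\sim\mu$, some $x\in X$ satisfies $y_i(x_i)=z_i^x$ at every free site.

**Proof.** Color each pair $(i,a)$ independently and uniformly with one of $Q=B^3$ colors. For each color $c$, define

$$
Z_c=\frac1{|X|}\sum_{x\in X}\ \prod_{i\notin J}Q\,|\Sigma_i|\;
\mathbf 1\{(i,x_i)\text{ has color }c,\ y_i(x_i)=z_i^x\}.
$$

Over the coloring and $y$, we have $\mathbb E Z_c=1$.

Consider the product of the terms for two routes $x$ and $x'$. Its expectation factors over the free sites. A site contributes $1$ if $x_i\ne x_i'$, and at most $Q\sigma$ otherwise. For independent uniform $x,x'\in X$, it follows that

$$
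\mathbb E Z_c^2
\le\sum_{I\subseteq V\setminus J}(Q\sigma)^{|I|}\Pr\{x_I=x_I'\}
\le(1+Q\sigma/\rho)^N
\le e^{8/B}\le\tfrac32.
$$

Chebyshev's inequality gives $\Pr\{Z_c=0\}\le1/2$. We can therefore fix a coloring for which the average over $c$ of $\mu\{Z_c=0\}$ is at most $1/2$.

For this coloring, the variables $Z_c$ depend on disjoint parts of $y$ and are independent. By the inequality of arithmetic and geometric means, they all vanish with probability at most $2^{-Q}$. If any is positive, the required route exists. ∎

Call a route $x$ *costly* for $Y$ if, for some nonempty set $I$ of free sites and some allowed labels $z_I$,

$$
\mu\{y\in Y:y_i(x_i)=z_i\text{ for all }i\in I\}<\kappa^{-3|I|}\mu(Y).\tag{4}
$$

**Lemma 5.** If $X$ is $B^{25}$-spread and $\mu(Y)>2^{1-B^3}$, then fewer than half of the routes in $X$ are costly for $Y$.

**Proof.** There are at most $(NM\sigma)^m\le(\kappa^3/3)^m$ triples $(I,x_I,z_I)$ with $|I|=m$. Remove from $Y$ all the sets on the left of (4) for which (4) holds. This removes measure at most $\mu(Y)\sum_{m\ge1}3^{-m}=\mu(Y)/2$. The remainder $Y'$ has measure greater than $2^{-B^3}$.

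Suppose that at least half of $X$ is costly. The costly routes then form a $(B^{25}/2)$-spread set. For each of them, choose labels witnessing (4), and extend these by arbitrary allowed labels to all free sites. No member of $Y'$ realizes any of these prescriptions, which contradicts Lemma 4. ∎

### Walking Down the Planner

**Proof of the Proposition.** Suppose the depth $d$ is less than (2). Then $d<L/4\le B/4$. Put $\beta=\log_2K$, so that $\log_2B\le\beta\le B$.

We maintain a node $g$ of the circuit, a set $J$ with labels $z_J$, and nonempty sets $X$ and $Y$, such that:

(i) $g(\mathbf b^x)>g(\mathbf b^y)$ for all $x\in X$ and $y\in Y$;

(ii) all routes in $X$ agree on $J$, and $X$ is $\kappa$-spread;

(iii) $y_i(x_i)=z_i$ for all $i\in J$, $x\in X$ and $y\in Y$.

Initially $g$ is the output, $J$ is empty, and $X$ and $Y$ contain all routes and all trap maps. While $g$ is a gate, we replace it by one of its inputs, using the following five steps.

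*Step 1: general gates and minima.* Suppose $g$ is a general gate with inputs $g_1,\dots,g_h$, where $h\le B$. Let $\theta_j$ be the largest number such that $g_j\ge\theta_j$ on at least a fraction $1/h$ of $X$. Then $g_j>\theta_j$ on less than a fraction $1/h$ of $X$. Some $x\in X$ therefore satisfies $g_j(\mathbf b^x)\le\theta_j$ for every $j$.

By (i) and monotonicity, each $y\in Y$ has an index $j$ with

$$
g_j(\mathbf b^y)<g_j(\mathbf b^x)\le\theta_j.
$$

One index $j$ serves at least a fraction $1/h$ of $Y$. Keep those trap maps, keep the routes on which $g_j\ge\theta_j$, and move to $g_j$. Property (i) is preserved.

If $g$ is a minimum, choose an input that attains the minimum on at least a fraction $1/K$ of $Y$. Keep those trap maps and move to that input. Its value on each route is at least that of $g$, so (i) is preserved.

If $g$ is a maximum, do nothing in this step. In every case $X$ is now $B^{25}$-spread.

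*Step 2: costly routes.* Remove the routes that are costly for $Y$. By Lemma 5, at least half of $X$ remains.

*Step 3: maxima.* If the gate at the start of the round was a maximum, choose an input that attains the maximum on at least a fraction $1/K$ of $X$. Keep those routes and move to that input. Its value on each trap map is at most that of the gate, so (i) is preserved.

*Step 4: fixing lanes.* Choose a set $I$ of free sites, maximal under inclusion, such that some value $a_I$ is shared by at least a fraction $\kappa^{-|I|}$ of $X$. The empty set qualifies, so such a set exists. Keep the routes with $x_I=a_I$, and add $I$ to $J$. By maximality, the remaining routes are $\kappa$-spread on the remaining free sites. This restores (ii).

*Step 5: choosing labels.* Present $I$ to the strategy of Lemma 3, and receive labels $z_I$. Keep the trap maps with $y_i(a_i)=z_i$ for all $i\in I$. The surviving routes were not costly in Step 2, so this retains at least a fraction $\kappa^{-3|I|}$ of $Y$. This restores (iii).

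*The lemmas apply.* We check their hypotheses by induction over the rounds. Consider

$$
\Phi=|V\setminus J|\log_2M-\log_2|X|.
$$

It starts at zero, and it is nonnegative because the routes agree on $J$. Steps 1–3 increase it by at most $1+\beta\le2\beta$ per round. Step 4 decreases it by at least $|I|\log_2(M/\kappa)=|I|\log_2\kappa$. There are at most $d$ rounds, so at all times

$$
|J|\le F:=\frac{2d\beta}{\log_2\kappa}=\frac d{13}\log_BK.
$$

Thus $F\le B^2\le w/12$. If $d\ge1$, we also have

$$
4d\log_2(1+6F/d)\le4d\log_2(1+\log_BK)<L.
$$

Lemma 3 therefore applies. If $d=0$, there are no rounds and it is not needed.

The set $Y$ shrinks only in Steps 1 and 5, so

$$
\log_2\frac1{\mu(Y)}\le d\beta+3|J|\log_2\kappa\le7d\beta\le2B^2<B^3-1.
$$

Lemma 5 therefore applies as well.

*The contradiction.* The walk ends at an input of the circuit, which by (i) is not a constant. It corresponds to a move $(i,a,k,a')$ that is open for every route in $X$ and blocked for every trap map in $Y$.

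All routes in $X$ then have $x_i=a$ and $x_{c_k(i)}=a'$. Since $X$ is spread on the free sites, both $i$ and $c_k(i)$ belong to $J$. By (iii), the move is blocked because $z_i$ and $z_{c_k(i)}$ conflict on edge $k$. Lemma 3 guarantees that there is no such conflict. ∎

## 6 Consequences

### Libraries of Source Maps and Options

A source map can involve all $n$ rewards, which is more than a general gate permits. But a sum can be split into a tree of smaller sums, and this costs only a constant factor in depth.

**Corollary.** Take the MDP of the Theorem with $B=\max(L,10^8)$, and let $c\ge1$ be an integer. Consider a planner satisfying (c) whose gates are selection gates, nondecreasing functions of one input, and nonnegative weighted sums or log-sum-exps of at most $n^c$ inputs.

1. If its selection gates have at most $n^c$ inputs, its depth is at least $L/(504c)$.
2. If they have at most $2^{n^{1/126}}$ inputs, its depth is at least $L/(504c\log_2(1+n))$.

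**Proof.** Since $n^c\le B^{126c}$, a sum, log-sum-exp, maximum or minimum of $n^c$ inputs is a tree of depth at most $126c$ whose monotone gates have at most $B$ inputs.

For the first claim, make this replacement everywhere and apply the Theorem with $K=B$. For the second, leave the selection gates intact and take $K=2^B$, using $B\le n$. ∎

In particular, iteration (1), started from a fixed vector, needs $\Omega(H\log(1/\epsilon))$ iterations on this MDP for every library of polynomial size. With $2^{n^{1/126}}$ options per state, it still needs $\Omega(H\log(1/\epsilon)/\log n)$ iterations. When $\epsilon\le1/H$, the first bound matches the general upper bound for value iteration up to a constant factor.

### Obstacles

Suppose that a task specifies obstacles instead of rewards, as in the navigation problems studied by Tamar et al. (2016). Let $p(\mathbf b)$ be the largest probability of reaching the sink without making a blocked move.

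Lemma 2 gives $p(\mathbf b^x)=1$ and $p(\mathbf b^y)\le1/B$. By the Proposition, a planner satisfying (a) and (b) needs depth (2) merely to separate certain success from success probability at most $1/B$. Here $L$ is the number of moves. For these tasks, even a very coarse answer requires the full depth.

### Two Actions

Large action sets are not essential. Let $B$ be a power of two and put $h=\log_2M$. Have the agent choose each lane one bit at a time, over $h$ steps. This at most doubles $n$ and leaves at most two actions per state.

Attach reward $\gamma^{h(L-1-t)}$ to the last action of each open move out of $V_t$. Every open move then contributes $\gamma^{h(L+1)-1}$ to the return. The proof of the Theorem gives (2) for any $1\le L\le B$ with $\gamma^{h(L+1)}\ge3\epsilon$. For the planners in the first part of the Corollary, the bound becomes $\Omega(H\log(1/\epsilon)/\log n)$.

### Randomized Planners

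Suppose a random planner satisfies (a) and (b), has depth at most $d$, and is $\epsilon$-accurate with probability at least $2/3$ for each reward. Combine independent copies in a tree of medians, each with $B$ inputs. A median is a general gate.

After one level, the failure probability is at most $e^{-B/18}$ by Hoeffding's inequality. Each further level replaces a failure probability $p\le1/16$ by at most $2^Bp^{B/2}\le p^{B/4}$. After 140 levels, it is less than $2^{-n}$.

The proof of the Theorem uses at most $2^n$ reward vectors, so some realization is accurate on all of them. Hence $d+140$ is at least (2).

## 7 Conclusion

This paper has shown that monotone planners cannot, in general, remove the horizon from stochastic control. A fixed policy needs one stage, and deterministic control needs logarithmically many. With both decisions and chance, planners whose operations have polynomially many inputs can need $\Omega(H\log(1/\epsilon))$ stages, whatever they have precomputed. A set of source maps, or a higher order source function built from monotone operations, is subject to this bound.

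The theorem does not cover policy iteration, which selects a source map after seeing the reward. Nor does it cover momentum, networks with negative weights, or the general update that applies a fixed source map to greedy TD errors. Extending the bound to all polynomial-size Boolean circuits would separate P from nonuniform NC. The result does indicate where to look for a shallow planner: it must use an operation outside this model, or exploit structure in the dynamics or the rewards.

Two quantitative questions remain. Our MDP is polynomial in the horizon, but the degree is large, and we do not know how small it can be. Also, for rewards in $[0,1]$ we have treated only errors $\epsilon\le1/10$. We do not know whether depth of order $H$ is still necessary when an error of order $H$ is allowed.
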